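# Structure of finite-dimensional filters for nonstationary signals with bounded observation functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact filters are usually sought through the estimation algebra, which is infinite-dimensional for a non-degenerate diffusion on a closed manifold with a non-constant observation function. This work determines the structure of the filters themselves. It covers every Markov signal that satisfies a continuity condition in time and is observed through a bounded function in independent white noise. No stationarity, time-homogeneity or smoothness is assumed. We prove that, locally on an open dense set of times, every finite-dimensional filter for the conditional law is a linear filter followed by a finite linear recursion. For homogeneous signals whose laws are equivalent to an invariant probability measure, we obtain a global necessary and sufficient condition. On a closed manifold, a Hörmander diffusion with a smooth observation function has a finite-dimensional filter only if the observed quantity is constant in time. In contrast, the circle carries a Feller process with jumps that has, for a suitable prior, an exact two-dimensional filter.

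## I. Introduction

The Kalman–Bucy filter [1] carries the whole conditional law of a hidden process in finitely many numbers. Wonham [2] found a filter with this property for finite Markov chains, and Beneš [3] found one for a class of nonlinear drifts. To search for others, Brockett and Clark [4] and Mitter [5] attached a Lie algebra to the Duncan–Mortensen–Zakai equation. On Euclidean space, the finite-dimensional estimation algebras of maximal rank have been classified [6]; see [7] for recent work on the non-maximal case. Kang, Salmon and Yau [8] took the theory to manifolds. They proved that a non-degenerate diffusion on a closed manifold with a non-constant observation function has an infinite-dimensional estimation algebra. They read this as evidence that such state spaces admit no analogue of the Kalman filter.

The algebra requires smooth data and does not involve the prior, so its size does not by itself decide whether a given model has an exact filter. We ask which exact filters exist when the observation function is bounded, as a continuous function on a compact state space must be.

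Let $X$ be a Markov process with càdlàg paths in a Polish space $S$. Its initial law is arbitrary, and it need not be time-homogeneous. The observation model is
$$dY_t=H_t\,dt+dW_t,\qquad H_t=h(X_t),\tag{1}$$
where $h:S\to\mathbb R^m$ is bounded and Borel, and $W$ is a standard Brownian motion independent of $X$. For a functional $\xi$ of the signal up to time $t$, put
$$\langle\xi\rangle_t=\mathbb E[\xi w_t;\,X_t\in\cdot\,],\qquad w_t=e^{-\frac12\int_0^t|H_s|^2ds},\qquad L_t=e^{\int_0^tH_s\cdot dY_s}.\tag{2}$$
Here the expectation is over the signal, with the observation path held fixed. The conditional law $\pi_t$ of $X_t$ is the normalization of the measure $\rho_t=\langle L_t\rangle_t$ [16, Chapter 3].

We call the filter *finite-dimensional* if $\pi_t$ is a locally Lipschitz function of boundedly many statistics (Definition 1). We call the signal *regular* if $H_t$, and conditional expectations of the past given $X_t$, are continuous in probability (Definition 2). A *step process* is a bounded, piecewise constant process with finitely many jumps on compact intervals and almost surely no jump at any given time.

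**Main Theorem.** *Suppose that the signal is regular, $h$ is bounded, and the filter has dimension at most $d$. Then every time interval contains a subinterval $[t_0,t_1]$, with $0<t_0<t_1$, on which the following hold.*

*(a) $H_t=C(t)F_t$ a.s. for each $t$. Here $C$ is a continuous deterministic matrix, and $F_t=f_t(X_t)$ is a step process in $\mathbb R^k$ with $k\le d+1$.*

*(b) There is $r<\infty$ such that, for almost every observation path and all $t$, the space*
$$\mathcal W_t=\{\langle\xi L_{t_0}\rangle_t:\ \xi\text{ a bounded function of the increments of }F\text{ on }[t_0,t]\}$$
*has dimension at most $r$.*

*Conversely, whenever (a) and (b) hold, the filter on $[t_0,t_1]$ is the cascade*
$$\theta_t=\int_{t_0}^tC(s)^\top dY_s,\qquad \rho_t=e^{\theta_t\cdot f_t}\,p_t,\qquad p_t\in\mathcal W_t,\tag{3}$$
*where $p_t$ is the image of $p_s$ under a linear map determined by $\theta|_{[s,t]}$. Given the observations up to $t_0$, it has dimension at most $k+r$.*

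The exceptional times cannot be removed in general (Remark 8). They disappear under the following hypothesis, which holds in particular for every prior equivalent to an invariant probability measure.

**Main Theorem II.** *Let $X$ be time-homogeneous with an invariant probability measure $\mu$, and suppose that the law of $X_t$ is equivalent to $\mu$ for every $t>0$. Let $h$ be bounded. Then the filter is finite-dimensional if and only if there are a bounded Borel map $G:S\to\mathbb R^k$, a finite-valued Borel map $\zeta$ on $S$, constant matrices $B,C$, and maps $b,c$ such that:*

*(i) $G(X_t)-G(X_s)=\int_s^t\big(BG+b(\zeta)\big)(X_u)\,du$ a.s. for $0<s<t$;*

*(ii) $h=CG+c(\zeta)$ $\mu$-a.e.;*

*(iii) the measures $\langle\xi\rangle_t$, with $\xi$ a bounded function of $(\zeta(X_s))_{0<s\le t}$, form a space $\mathcal W_t$ whose dimension is bounded in $t$.*

*In that case $\rho_t=e^{\theta_t\cdot G}p_t$, where $d\theta_t=-B^\top\theta_t\,dt+C^\top dY_t$, $\theta_0=0$, and $p_t\in\mathcal W_t$.*

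Section V returns to closed manifolds. For diffusions, we confirm the expectation of [8] for the filter itself, for every prior and under Hörmander's condition alone. We also show that the expectation does not extend to Feller processes with jumps.

Earlier nonexistence results include those for the cubic sensor [9], [11] and for classes of diffusions [10]. In discrete time, Sawitzki [12] related finite-dimensional filters to exponential families. Conditions (b) and (iii) are analogues of the finite-rank condition for functions of Markov chains [13]. The starting point of our proof, that a finite-dimensional filter bounds the rank of a derivative with respect to the observations, is a known idea; see [11], and [15] in quantum filtering.

The closest structural result that we know is due to Krühner and Larsson [14]. They show that an affine process on a compact state space has no diffusion part and that its jumps are controlled by a finite grid. We use their observation that boundedness limits successive jumps in one direction, although our processes are not assumed to be affine. We also adapt the gradient flow argument of [8] to remove the diffusion part.

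## II. Filtering with a bounded observation function

### A. Preliminaries and notation

Write $\mathcal F_t=\sigma(X_s:s\le t)$. The letter $K$ denotes a finite constant that may change from line to line, and $\|\cdot\|_1$ is the $L^1$ norm of a random variable.

**Definition 1.** The filter has *dimension at most $d$* if, for each $t>0$, there is a random point $z_t$ of a smooth manifold of dimension at most $d$ with the following property. For every bounded continuous $\varphi$, $\pi_t\varphi$ is a.s. a locally Lipschitz function of $z_t$.

No recursion is required of $z_t$. The definition includes the usual one, in which $z_t$ solves a stochastic differential equation driven by $Y$ and the output maps are smooth.

**Definition 2.** The signal is *regular* if $H_t$ is continuous in probability for $t>0$, and $t\mapsto\mathbb E[\xi\mid X_t]$ is continuous in probability on $(s,\infty)$ for every $s>0$ and every bounded $\mathcal F_s$-measurable $\xi$.

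**Lemma 3.** *Suppose that $X_t$ is continuous in probability for $t>0$, and that $t\mapsto\mathbb E[\xi;X_t\in\cdot\,]$ is continuous in total variation on $(s,\infty)$ for all $s,\xi$ as above. Then the signal is regular.*

*Proof.* Let $\ell_t$ be the law of $X_t$. For bounded Borel $\varphi$, approximation in $L^1(\ell_t)$ by uniformly bounded continuous functions shows that $\varphi(X_u)\to\varphi(X_t)$ in probability as $u\to t$. Write $\mathbb E[\xi\mid X_t]=\varphi_t(X_t)$. It remains to note that
$$\|\varphi_u-\varphi_t\|_{L^1(\ell_u)}\le\|\varphi_u\ell_u-\varphi_t\ell_t\|_{TV}+K\|\ell_u-\ell_t\|_{TV}\to0.\qquad\blacksquare$$

The lemma applies under the hypotheses of Main Theorem II. Indeed, a stationary càdlàg process has no fixed jump times, and the dual semigroup is strongly continuous on $L^1(\mu)$.

## III. Background on the rank of a filter

Let $\mathcal U_t$ be the space of variables $a+\int_0^tu_s\cdot H_s\,ds$, with $a\in\mathbb R$ and $u\in L^2$. For a linear space $\mathcal L$ of bounded $\mathcal F_t$-measurable variables, the *rank of $\mathcal L$ at $A^0\in\mathcal L$* is
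$$\dim\{\langle Ae^{A^0}\rangle_t:A\in\mathcal L\}.$$

**Lemma 4.** *Suppose that the filter has dimension at most $d$. Let $X^1,\dots,X^q$, with $q=d+2$, be independent copies of $X$, and put $\Sigma=\sum_lH^l\in L^2([0,t];\mathbb R^m)$. For $A_1,\dots,A_q\in\mathcal U_t$ and bounded continuous $\varphi_1,\dots,\varphi_q$,*
$$\mathbb E[\Theta\mid\Sigma]=0,\qquad\text{where }\ \Theta=\det\big(A_i(X^l)\big)_{i,l}\prod_lw_t^l\,\varphi_l(X^l_t).\tag{4}$$
*In particular, $\mathcal U_t$ has rank at most $d+1$ at every point.*

*Proof.* The vector $(\pi_t\varphi_l)_l$ lies a.s. in a $\sigma$-compact set $\Gamma$ whose projection on any $d+1$ coordinates is Lebesgue null. The law of $Y$ on $[0,t]$ is equivalent to Wiener measure. By the Cameron–Martin and Fubini theorems, for almost every $Y$ the analytic map
$$\lambda\mapsto\left(\frac{\langle L_te^{\lambda\cdot A}\rangle_t\varphi_l}{\langle L_te^{\lambda\cdot A}\rangle_t1}\right)_l$$
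sends almost every $\lambda\in\mathbb R^q$ into $\Gamma$. Its derivative therefore has rank at most $d$ everywhere. At $\lambda=0$, this derivative differs from a positive multiple of $(\langle A_iL_t\rangle_t\varphi_l)_{i,l}$ by a matrix of rank at most one. Hence
$$0=\det(\langle A_iL_t\rangle_t\varphi_l)=\mathbb E\big[\Theta\,e^{\int_0^t\Sigma\cdot dY}\big].$$
Multiply by $e^{\int u\cdot dY}$ and integrate against Wiener measure. This gives $\mathbb E[\Theta e^{\|\Sigma\|^2/2}e^{\int u\cdot\Sigma}]=0$ for all $u\in L^2$, and uniqueness of Laplace transforms gives (4). Finally, $\prod_le^{A^0(X^l)}$ is a function of $\Sigma$ for $A^0\in\mathcal U_t$. Multiplying (4) by it yields $\det(\langle A_ie^{A^0}\rangle_t\varphi_l)=0$. ∎

**Lemma 5.** *Suppose that $\mathcal L$ has rank at most $n$ everywhere. Let $A^0,\Xi^1,\dots,\Xi^n\in\mathcal L$ be such that the measures $\langle\Xi^ie^{A^0}\rangle_t$ are linearly independent. Then for every $A\in\mathcal L$ and small $\varepsilon$,*
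$$\langle e^{A^0+\varepsilon A}\rangle_t=\langle e^{A^0+\lambda(\varepsilon)\cdot\Xi}\rangle_t,$$
*where $\lambda(\varepsilon)\to0$ as $\varepsilon\to0$.*

*Proof.* Near the origin, the map $(\varepsilon,\lambda)\mapsto\langle e^{A^0+\varepsilon A+\lambda\cdot\Xi}\rangle_t$ is annihilated by a smooth vector field $\partial_\varepsilon-\sum_iv_i\partial_{\lambda_i}$. Follow its integral curves to $\varepsilon=0$. ∎

## IV. Structure of finite-dimensional filters

The core of the proof is a statement about martingales, which will be applied with time reversed. The *multipliers* defined in it replace the functions in the estimation algebra.

**Theorem 6.** *Let $(\mathcal G_t)$ be a filtration on a compact interval, and let $\Xi$ be a bounded random vector in $\mathbb R^n$. Put*
$$\Phi_t(\lambda)=\mathbb E[e^{\lambda\cdot\Xi}\mid\mathcal G_t],\qquad\Xi_t=\mathbb E[\Xi\mid\mathcal G_t].$$
*Suppose that all conditional moments $\mathbb E[\Xi^\alpha\mid\mathcal G_t]$ are continuous in probability, and that the components of $\Xi_t$ are linearly independent for each $t$. Let $\mathcal A_t$ be the space of multipliers, that is, of random variables $f$ such that*
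$$f\,\Phi_t(\lambda)\in\operatorname{span}\{\partial_1\Phi_t(\lambda),\dots,\partial_n\Phi_t(\lambda)\}\quad\text{for all real }\lambda\text{ near }0.$$
*Then on some subinterval there is a step process $F$ whose components form a basis of $\mathcal A_t$ for every $t$. Moreover, there is $r<\infty$ with the following property. For $t\le s$ in this subinterval and $\lambda$ near $0$, the variables $\mathbb E[\xi\,\Phi_s(\lambda)\mid\mathcal G_t]$, with $\xi$ a bounded function of the increments of $F$ on $[t,s]$, span a space of dimension at most $r$.*

*Proof.* Pass to the usual augmentation of the filtration, which does not change $\Phi_t$, and take càdlàg versions.

*Step 1: A Lipschitz basis of multipliers.* Use the continuous, strictly increasing function
$$t+\sum_\alpha\frac1{\alpha!}\,\mathbb E\big[\mathbb E[\Xi^\alpha\mid\mathcal G_t]^2\big]$$
as the new time. Applying the Cauchy–Schwarz inequality to the Taylor series gives, for complex $|\lambda|\le1$ and $t<s$,
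$$\mathbb E|\Phi_s(\lambda)-\Phi_t(\lambda)|^2+\mathbb E|\nabla\Phi_s(\lambda)-\nabla\Phi_t(\lambda)|^2\le K(s-t).\tag{5}$$
These processes are bounded martingales. By Taylor's formula, the expectation of any fixed polynomial in $\Xi_t,\Phi_t(\lambda),\nabla\Phi_t(\lambda)$ is therefore Lipschitz in $t$, uniformly in $\lambda$.

The matrix $\mathsf G_t(\lambda)=\mathbb E[\Xi_t\nabla\Phi_t(\lambda)^\top]$ is positive definite at $\lambda=0$. So it has a uniformly bounded inverse on a complex ball $\mathbb B$ about $0$. For deterministic $v$ and $\lambda\in\mathbb B$,
$$\phi=v\cdot\nabla\Phi_t(\lambda)\quad\Longrightarrow\quad v=\mathsf G_t(\lambda)^{-1}\mathbb E[\Xi_t\phi],\qquad|v|\le K\|\phi\|_1.\tag{6}$$
For $c\in\mathbb R^n$, let $V_t[c]$ be the holomorphic vector field on $\mathbb B$ with coefficients $\mathsf G_t(\lambda)^{-1}\mathbb E[\Xi_t(c\cdot\Xi_t)\Phi_t(\lambda)]$. Then $\mathcal A_t$ consists of the variables $c\cdot\Xi_t$ with $c$ in the kernel of the nonnegative quadratic form
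$$c\mapsto\int_{\mathbb B\cap\mathbb R^n}\mathbb E\big|(c\cdot\Xi_t)\Phi_t-V_t[c]\Phi_t\big|^2d\lambda.$$
This form is Lipschitz in $t$. Restrict to a small closed interval on which its rank is maximal. There the kernel has a Lipschitz basis, which we write as the rows of a matrix $c(t)$.

We obtain a bounded process $F_t=c(t)\Xi_t\in\mathbb R^k$ and vector fields $V^1_t,\dots,V^k_t$, Lipschitz in $t$, with
$$F^a_t\,\Phi_t=V^a_t\Phi_t\quad\text{on }\mathbb B.$$
The process $F$ is continuous in probability, and its Gram matrix is uniformly positive. For fixed $t$, the commutators $[V^a_t,V^b_t]$ annihilate $\Phi_t$, so they vanish by (6).

*Step 2: Increments act as vector fields.* For a polynomial $\Psi$ on $\mathbb R^k$, write $\Psi(y-x)=\sum c_{\alpha\beta}y^\alpha x^\beta$ and set
$$D_{t,s}[\Psi]=\sum c_{\alpha\beta}V_s^\alpha V_t^\beta.$$
Since $\mathbb E[F_s^\alpha F_t^\beta\Phi_s\mid\mathcal G_t]=V_s^\alpha V_t^\beta\Phi_t$, successive conditioning gives, for $s_0<\dots<s_p$,
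$$\mathbb E\Big[\prod_{i=1}^p\Psi_i(F_{s_i}-F_{s_{i-1}})\,\Phi_{s_p}\Bigm|\mathcal G_{s_0}\Big]=D_{s_{p-1},s_p}[\Psi_p]\cdots D_{s_0,s_1}[\Psi_1]\,\Phi_{s_0}.\tag{7}$$
We have $D_{t,s}[\Psi]=\Psi(0)+O(s-t)$. In particular,
$$\mathbb E\big[|F_s-F_t|^2\mid\mathcal G_t\big]\le K(s-t).\tag{8}$$

Let $T$ be the set of interior times at which $t\mapsto V_t$ is differentiable, locally uniformly on $\mathbb B$. It has full measure, by Vitali's theorem applied to the Taylor coefficients. For $t\in T$ and $\Psi(0)=0$, put
$$N_t[\Psi]=\partial_sD_{t,s}[\Psi]\big|_{s=t}.$$
This operator is a vector field. Indeed, the operators $D_p=D_{t,s}[(v\cdot j)^p]$ satisfy $D_{p+1}=(v\cdot V_s)D_p-D_p(v\cdot V_t)$, so that
$$N_t[(v\cdot j)^p]=\operatorname{ad}_{v\cdot V_t}^{\,p-1}(v\cdot\dot V_t),$$
and powers of linear forms span the polynomials. From (7), as $\varepsilon\downarrow0$,
$$\varepsilon^{-p}\,\mathbb E\Big[\prod_{i=1}^p\Psi(F_{t+i\varepsilon}-F_{t+(i-1)\varepsilon})\,\Phi_{t+p\varepsilon}\Bigm|\mathcal G_t\Big]\longrightarrow N_t[\Psi]^p\,\Phi_t\tag{9}$$
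in $L^\infty$, locally uniformly on $\mathbb B$.

Let $\mathscr T$ be the algebra of continuous functions on $\mathbb R^k$ that agree near $0$ with a polynomial vanishing at $0$. On the ball containing all increments of $F$, each $\Psi\in\mathscr T$ can be approximated by polynomials with error at most $\eta|j|^2$, for any $\eta>0$. By (6), (8) and (9), the corresponding vector fields converge uniformly. This defines $N_t[\Psi]$ for all $\Psi\in\mathscr T$. By (8), formula (9) persists for $p=1$, and for every $p$ if $\Psi$ vanishes near $0$.

Put $a_t[\Psi]=(N_t[\Psi]\Phi_t)(0)$. From (9) with $p=1$, (5) and the Cauchy–Schwarz inequality,
$$\big\|N_t[\Psi]\Phi_t(\lambda)-a_t[\Psi]\,\Phi_t(\lambda)\big\|_1\le K\big(\mathbb E\,a_t[\Psi^2]\big)^{1/2},\qquad\lambda\in\mathbb B,\tag{10}$$
with $K$ independent of $\Psi$ and $t$.

The process $F$ is a semimartingale with bounded drift $\beta_t=\dot c(t)\Xi_t$. By (8), its martingale part has predictable quadratic variation at most $K\,dt$. Its continuous martingale part $F^c$ thus has bracket $\gamma_t\,dt$, and its jumps have compensator $\nu_t(dj)\,dt$, with $|\gamma_t|+\int|j|^2\nu_t(dj)\le K$ (see [17, Chapter II] for these notions). For almost every $t$ and all $\Psi\in\mathscr T$,
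$$a_t[\Psi]=\nabla\Psi(0)\cdot\beta_t+\tfrac12\operatorname{tr}\big(\nabla^2\Psi(0)\gamma_t\big)+\int\big(\Psi(j)-\nabla\Psi(0)\cdot j\big)\,\nu_t(dj).\tag{11}$$
For monomials, this follows from (9), Itô's formula and Lebesgue differentiation in $L^1$. The approximation above extends it to $\mathscr T$.

*Step 3: Jumps in one direction are uniformly nilpotent.* Call a continuous $\Psi:\mathbb R^k\to[0,1]$ *one-sided* if it is supported in a half-space $\{j_a\ge\delta\}$ or $\{j_a\le-\delta\}$ with $\delta>0$. Let
$$\mathcal N=\{N_t[\Psi]:t\in T,\ \Psi\text{ one-sided}\}.$$
For one-sided $\Psi$, the product in (9) vanishes once $p\delta>2\sup|F|$. Hence $N_t[\Psi]^p\Phi_t=0$ for such $p$. We need an exponent independent of $\delta$ and $t$.

The ring of germs at $0$ of holomorphic differential operators is left Noetherian, since its associated graded ring is a polynomial ring over $\mathbb C\{\lambda\}$. Let $\mathcal I_t$ be the left ideal of operators that annihilate $\Phi_t$ a.s. The martingale property gives $\mathcal I_s\subset\mathcal I_t$ for $t<s$. Among the ideals indexed by times beyond the left endpoint there is a maximal one. So, after shrinking the interval once more, $\mathcal I_t=\mathcal I$ is constant.

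Let $\mathcal S$ be the space of holomorphic functions on $\mathbb B$ whose germs are annihilated by $\mathcal I$. It is closed under locally uniform limits. Since $\mathcal I$ is finitely generated, $\Phi_t\in\mathcal S$ a.s. Applying an element of $\mathcal I$ to (9) with $p=1$ shows that $\mathcal I\,N_t[\Psi]\subset\mathcal I$. Therefore every $N\in\mathcal N$ maps $\mathcal S$ to itself and is nilpotent on it.

For $\lambda\in\mathbb B$, let $\mathcal E_\lambda$ be the span of the functionals on $\mathcal S$ of the form $g\mapsto(N_1\cdots N_pg)(\lambda)$, with $p\ge0$ and $N_i\in\mathcal N$.

**Lemma 7.** *There is $r<\infty$ such that $\dim\mathcal E_\lambda\le r$ for all $\lambda\in\mathbb B$. Consequently $N^r=0$ on $\mathcal S$ for all $N\in\mathcal N$.*

*Proof of Lemma 7.* Let $\mathfrak n\subset\operatorname{End}\mathcal S$ be the complex Lie algebra generated by $\mathcal N$. If $N\in\mathcal N$ and $N'\in\mathfrak n$ is nilpotent, then $e^{\tau N}N'e^{-\tau N}$ is a polynomial in $\tau$ whose values are nilpotent elements of $\mathfrak n$. The span of the nilpotent elements of $\mathfrak n$ is thus stable under brackets with the generators, so it equals $\mathfrak n$.

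Each element of $\mathfrak n$ acts by a vector field. Hence the subalgebra
$$\mathfrak n_\lambda=\{N\in\mathfrak n:(Ng)(\lambda)=0\text{ for all }g\in\mathcal S\}$$
has codimension at most $n$. Choose nilpotent $N_1,\dots,N_l$ spanning a complement. By the Poincaré–Birkhoff–Witt theorem, with $\mathfrak n_\lambda$ ordered first, $\mathcal E_\lambda$ is spanned by the functionals $(N_1^{p_1}\cdots N_l^{p_l}g)(\lambda)$. Only finitely many of these are nonzero.

Each set $\{\lambda:\dim\mathcal E_\lambda\le r\}$ is a common zero set of holomorphic determinants. These countably many sets cover $\mathbb B$, so one of them equals $\mathbb B$. Each $N\in\mathcal N$ acts nilpotently on $\mathcal E_\lambda$ by composition, and so $(N^rg)(\lambda)=0$. ∎

*Step 4: There are finitely many jumps.* We claim that $\mathbb E\,a_t[\Psi]$ is bounded over $t\in T$ and one-sided $\Psi$. Otherwise, choose $t_i\to t$ and one-sided $\Psi_i$ with $\alpha_i=\mathbb E\,a_{t_i}[\Psi_i]\to\infty$. Put
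$$N_i=N_{t_i}[\Psi_i]/\alpha_i,\qquad a_i=(N_i\Phi_{t_i})(0).$$
Then $a_i\ge0$ and $\mathbb Ea_i=1$. Since $\Psi_i^2\le\Psi_i$, inequality (10) gives
$$\|N_i\Phi_{t_i}(\lambda)-a_i\Phi_{t_i}(\lambda)\|_1\le K\alpha_i^{-1/2}.$$
By (6), the $N_i$ are bounded on $\mathbb B$. Along a subsequence they converge locally uniformly to a vector field $N$. In the limit, $N\Phi_t=a\Phi_t$, where $a=(N\Phi_t)(0)$ and $\mathbb Ea=1$. But Lemma 7 gives $N_i^r\Phi_t=0$, so $a^r\Phi_t=N^r\Phi_t=0$. This contradiction proves the claim.

By (11) and monotone convergence, $\mathbb E\,\nu_t(\mathbb R^k\setminus\{0\})\le K$ for almost every $t$. Thus $F$ has finitely many jumps a.s.

*Step 5: There is no diffusion part.* Let $\chi_\eta(j)=\chi(j/\eta)$, where $\chi$ is a continuous cutoff equal to $1$ near $0$. Take $\Psi=j_aj_b\chi_\eta$ and let $\eta\to0$. By (11), $a_t[\Psi]\to\gamma_t^{ab}$ and $a_t[\Psi^2]\to0$ in $L^1$. Hence (10) shows that $\gamma_t^{ab}\in\mathcal A_t$ for almost every $t$.

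Fix $v\in\mathbb R^k$. Then $\gamma_tv=R_tF_t$ for almost every $t$, with $R_t$ a bounded measurable deterministic matrix. Let $t$ be such a time and also a Lebesgue point of $R$, and let $\tau$ be an integer. On $[t,t+\varepsilon]$, change measure by the stochastic exponential of $(\tau/\varepsilon)\,v\cdot(F^c-F^c_t)$. This is legitimate because $\gamma$ is bounded, and it leaves the law of $F_t$ unchanged. Under the new measure, Girsanov's theorem gives
$$F_s=F_t+\frac\tau\varepsilon\int_t^sR_uF_u\,du+E_s,$$
where $\sup_s|E_s|$ has second moment $O(\varepsilon)$. By Gronwall's inequality,
$$\sup_{0\le x\le1}\big|F_{t+x\varepsilon}-e^{x\tau R_t}F_t\big|\to0$$
in probability under the new measures.

Now $F$ is bounded, and $v\cdot R_uF_u=v\cdot\gamma_uv\ge0$. Since $\tau$ is arbitrary, the function $x\mapsto v\cdot e^{xR_t}F_t$ is a.s. bounded and nondecreasing on $\mathbb R$. A bounded exponential polynomial is almost periodic, so this monotone function is constant. Its derivative at $0$ is $v\cdot\gamma_tv$. Therefore $\gamma=0$.

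*Step 6: The drift is linear.* We now have
$$F_s-F_t=\int_t^sb_u\,du+\sum_{t<u\le s}\Delta F_u,\qquad b_t=\beta_t-\int j\,\nu_t(dj),$$
with $\|b_t\|_1\le K$. For $\Psi=j_a\chi_\eta$, formula (11) gives $a_t[\Psi]\to b^a_t$ and $a_t[\Psi^2]\to0$ in $L^1$. By (10), $b_t^a\in\mathcal A_t$. Thus $b_t=B_tF_t$ with $B_t$ bounded, measurable and deterministic.

Let $U_t$ be an invertible solution of $\dot U=-UB$. Then $U_tF_t$ is another basis of the kind built in Step 1, so Steps 2–5 apply to it. We may therefore assume that $b=0$. Then $F$ is a step process.

*Step 7: The finite span.* Consider the differential operators that map $\mathcal S$ into itself and preserve every $\mathcal E_\lambda$ under composition. They form an algebra $\mathcal R$ containing $\mathcal N$. Its elements of a given maximal order are closed under locally uniform limits of coefficients.

Let $\Psi$ be a polynomial with $\Psi(0)=0$. On the ball containing the increments of $F$, the function $\Psi(1-\chi_\eta)$ is a linear combination of one-sided functions. Since $b=\gamma=0$, formulas (6), (10) and (11) give $N_t[\Psi\chi_\eta]\to0$. Thus $N_t[\Psi]\in\mathcal R$ for almost every $t$.

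As formal series in $\theta$, we have $D_{t,s}[e^{\theta\cdot j}]=e^{\theta\cdot V_s}e^{-\theta\cdot V_t}$. Differentiating in $s$ gives, for every polynomial $\Psi$,
$$D_{t,s}[\Psi]=\Psi(0)+\sum_{\alpha\ne0}\frac1{\alpha!}\int_t^sN_u[j^\alpha]\,D_{t,u}[\partial^\alpha\Psi]\,du.$$
By induction on the degree, $D_{t,s}[\Psi]\in\mathcal R$. If $\xi$ is a polynomial in increments of $F$ on $[t,s]$, then (7) shows that
$$\mathbb E[\xi\,\Phi_s(\lambda)\mid\mathcal G_t]\in\{\ell(\Phi_t):\ell\in\mathcal E_\lambda\}.$$
The right side has dimension at most $r$. Such polynomials are $L^1$-dense among the bounded functions of the increments, which proves Theorem 6. ∎

**Proof of the Main Theorem.** Fix an open time interval. By Lemma 4, we can choose $t_*$ in it and $A^0\in\mathcal U_{t_*}$ at which the rank takes its largest value $n\le d+1$ over all times of the interval. Choose $\Xi^1,\dots,\Xi^n\in\mathcal U_{t_*}$ with $\langle\Xi^ie^{A^0}\rangle_{t_*}$ independent. Independence is an open condition, so after truncating the integrands we may assume that $A^0,\Xi^i\in\mathcal U_s$ for some $s<t_*$ in the interval.

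Let $\mathbb Q$ be the probability measure proportional to $e^{A^0}w_{t_*}\mathbb P$, and let $\mathcal G_t=\sigma(X_u:u\ge t)$. For $s<t\le t_*$ and bounded $\mathcal F_t$-measurable $\xi$, the Markov property gives
$$\mathbb E_{\mathbb Q}[\xi\mid\mathcal G_t]=\frac{\mathbb E[\xi e^{A^0}w_t\mid X_t]}{\mathbb E[e^{A^0}w_t\mid X_t]}=\frac{d\langle\xi e^{A^0}\rangle_t}{d\langle e^{A^0}\rangle_t}(X_t).\tag{12}$$
The signal is regular and $t\mapsto w_t$ is Lipschitz in $L^\infty$, so the conditional moments of $\Xi$ are continuous in probability. The components of $\Xi_t$ are independent at $t_*$, hence at earlier times. Theorem 6 therefore applies under $\mathbb Q$, with time reversed. It gives $[t_0,t_1]\subset(s,t_*]$, a bound $r$, and a step process $F$, of which we take the right-continuous version. By (12), $F_t$ is a function of $X_t$.

Since $n$ is maximal, $\mathbb E_{\mathbb Q}[Ae^{\lambda\cdot\Xi}\mid\mathcal G_t]$ lies in the span of the $\partial_i\Phi_t(\lambda)$ for all $A\in\mathcal U_t$ and small real $\lambda$. Take $A=\varepsilon^{-1}\int_{t-\varepsilon}^tH^a_u\,du$ and let $\varepsilon\to0$. This shows that $H^a_t\in\mathcal A_t$. Hence (a) holds, with the continuous matrix $C(t)=\mathbb E[H_tF_t^\top]\,\mathbb E[F_tF_t^\top]^{-1}$.

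For (b), let $\xi_0,\dots,\xi_r$ be bounded functions of the increments of $F$ on $[t_0,t]$, and let $\varphi_0,\dots,\varphi_r$ be bounded. By Theorem 6 and (12),
$$\det\big(\langle\xi_ie^A\rangle_t\varphi_l\big)_{i,l}=0\tag{13}$$
when $A=A^0+\lambda\cdot\Xi$ with $\lambda$ small. For $A\in\mathcal U_{t_0}$, the determinant depends on $A$ only through $\langle e^A\rangle_{t_0}$. Lemma 5 at time $t_0$ and analytic continuation extend (13) to all $A\in\mathcal U_{t_0}$.

Let $A_i=\int_0^{t_0}H\cdot dY^{(i)}$, where the $Y^{(i)}$ are the dyadic linear interpolations of $Y$. Then $e^{A_i}\to L_{t_0}$ in $L^1$ of the product of the signal law and Wiener measure. Along a subsequence, the convergence holds in $L^1$ of the signal law for almost every $Y$. Hence (13) holds with $L_{t_0}$ in place of $e^A$, which is (b).

Conversely, assume (a) and (b). Summation by parts gives
$$\int_{t_0}^tH\cdot dY=\theta_t\cdot F_t-\sum_{t_0<u\le t}\theta_u\cdot\Delta F_u.$$
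So (3) holds with $p_t=\langle L_{t_0}\exp(-\sum_{t_0<u\le t}\theta_u\cdot\Delta F_u)\rangle_t$. The integrand is integrable for almost every $Y$, so truncation shows that $p_t\in\mathcal W_t$. The linear recursion is the Markov property:
$$p_t=\int p_s(dx)\,\mathbb E\Big[e^{-\sum_{s<u\le t}\theta_u\cdot\Delta F_u}\,\frac{w_t}{w_s};\ X_t\in\cdot\Bigm|X_s=x\Big].\qquad\blacksquare$$

**Remark 8.** Let $X_t=H_t=c(t)\,\xi\,1_{t<\tau}$, where $c$ is bounded, positive and continuous, $\xi$ is uniform on $[1,2]$, and $\tau$ is an independent time with a density. Take $F_t=\xi1_{t<\tau}$. Before $\tau$ there are no increments, and after $\tau$ the state is $0$, so (a) and (b) hold with $r=2$. Thus the jumps in the Main Theorem can have a continuous distribution.

Now place independent signals of this kind on the bounded gaps of a Cantor set, with $c$ the distance to the set and $\tau$ uniform on each gap. Set $X=0$ elsewhere. The resulting signal is regular and has a finite-dimensional filter. It jumps infinitely often near every point of the Cantor set, so (a) fails there.

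**Proof of Main Theorem II.** Assume (i)–(iii), and write $Z_s=\zeta(X_s)$. Integration by parts gives
$$\int_0^tH\cdot dY=\theta_t\cdot G(X_t)+\int_0^tc(Z_s)\cdot dY_s-\int_0^t\theta_s\cdot b(Z_s)\,ds.$$
For fixed $Y$, the last two terms depend only on $Z$. Hence $\rho_t=e^{\theta_t\cdot G}p_t$ with $p_t\in\mathcal W_t$, and the filter is finite-dimensional.

Now suppose that the filter has dimension at most $d$. The signal is regular by Lemma 3. Take $[t_0,t_1]$, $C(t)$, $F$ and $r$ from the preceding proof. On $\sigma(X_u:u\ge s)$ with $s>0$, the law $\mathbb P$ is equivalent to the stationary law $\mathbb P_\mu$, which we extend to negative times.

*Step 1: Constant coefficients.* The process $F$ is bounded, and its Gram matrix under $\mathbb P_\mu$ is continuous and positive definite. So there is $\eta>0$ with $\mathbb P_\mu(v\cdot F_t\ne0)\ge3\eta$ for all $t$ and all $v\ne0$. Choose $\varepsilon$ so small that $F$ jumps in any given interval of length $\varepsilon$ with probability less than $\eta$.

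Let $u$ be a test function supported in such an interval. Then $\mathbb P_\mu(\int u\cdot H\ne0)$ is less than $\eta$ if $\int u^\top C=0$, and greater than $2\eta$ otherwise. By stationarity, the condition $\int u^\top C=0$ is invariant under translations of $u$ within $[t_0,t_1]$.

Fix an interior subinterval of length $\varepsilon$. On it, small translates of the columns of $C$ lie in the span of those columns. The same then holds for their distributional derivatives. Thus $C'=CB_0$ for a constant matrix $B_0$, and $P(d/dt)C=0$ for its characteristic polynomial $P$.

By stationarity, $H$ agrees almost everywhere on $\mathbb R$ with a piecewise solution of $P(d/dt)H=0$, having locally finitely many pieces. Let
$$\mathsf H_t=(H,H',\dots,H^{(\deg P-1)})(t+).$$
On the subinterval, $\mathsf H_t$ is a deterministic matrix times $F_t$. By stationarity, $\mathsf H$ is bounded, has no fixed jump times, and satisfies $\mathsf H_t=\mathsf h(X_t)$ a.s. for one Borel map $\mathsf h$. Between jumps, $\dot{\mathsf H}=B\mathsf H$ with a constant matrix $B$.

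*Step 2: The jumps come from a finite-valued function.* For an event $E$ determined by the jumps of $\mathsf H$ in $(-\varepsilon,0]$, call $\{x:\mathbb P_\mu(E\mid X_0=x)>0\}$ its *support*, taken modulo $\mu$-null sets. After a time shift, this is the set where the density of $\langle1_EL_{t_0}\rangle_t$ is positive. Nonzero measures with strictly increasing supports are linearly independent. By (b), every chain of supports therefore has at most $r+1$ members.

Fix a coordinate of $\mathsf H$, and let $J(s,t)$ be the sum of its jumps in $(s,t]$. Then $|J(s,t)|\le K(1+t-s)$. For $0<s\le\varepsilon$, let $m_s(x)$ be the essential supremum of $\max_{0\le u\le s}J(-u,0)$ given $X_0=x$. Let $m$ be the decreasing limit of $m_s$ as $s\downarrow0$.

The sets $\{m_s>y\}$ are supports, and they are monotone in $s$ and in $y$. For fixed $y$, they are thus constant for small $s$, and then lie between $\{m>y\}$ and $\{m\ge y\}$. If $m$ had infinitely many essential values, separating levels $y$ and one small $s$ would give too long a chain. So $m$ is finite-valued. Taking $y$ slightly above each of its values shows that $m_s\to m$ in $L^\infty(\mu)$.

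For small $t-s$, we have a.s.
$$J(s,t)+\max_{0\le u\le t-s}J(s-u,s)\le m_{2(t-s)}(X_t).$$
Condition on $\sigma(X_u:u\ge s)$ and use the Markov property. This gives $J(s,t)+m(X_s)\le m_{2(t-s)}(X_t)$. Hence, for every $\delta>0$ and all small enough $t-s$,
$$J(s,t)+m(X_s)-m(X_t)\le\delta.$$
Take $\delta$ smaller than the gaps between the values of $m$. Then the left side is at most $0$ when $(s,t]$ contains no jump. Summing over a fine partition of any interval produces an error of at most $\delta$ times the number of jumps. Letting $\delta\to0$, we get
$$J(s,t)\le m(X_t)-m(X_s)\quad\text{a.s., for all }s<t.$$
The same argument bounds $-J(s,t)$ by the increment of another finite-valued function. Both increments have mean zero under $\mathbb P_\mu$, so both inequalities are equalities.

Let $\zeta$ be the vector of the functions $m$ for all coordinates, and put $G=\mathsf h-\zeta$. Then (i) and (ii) hold, with $C$ now the projection on the first block, $b(\zeta)=B\zeta$ and $c(\zeta)=C\zeta$.

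*Step 3: The dimension bound.* Fix $t>0$, and let $\mathcal L$ be the span of the coordinates of $Z_t-Z_s$ for $0<s<t$. By continuity and separability, (4) holds for almost every value of $\Sigma$ simultaneously for all integrands $u_i\in L^2$. We may therefore let the integrands depend on $\Sigma$.

Independent copies of $\mathsf H$ have no common jump times, so $\Sigma$ determines the union of their jump times. Between consecutive such times, every $H^l$ solves $P(d/dt)H^l=0$. Each one-sided limit of a coordinate of $\mathsf H^l$ at such a time is thus $\int u\cdot H^l$, with $u$ supported in the adjacent gap and independent of $l$. Since $Z_t-Z_s$ is a sum of jumps of $\mathsf H$, every $A\in\mathcal L$ satisfies $A(X^l)=\int u\cdot H^l$ with $u$ depending only on $\Sigma$ and $A$.

It follows that (4) holds for $A_i\in\mathcal L$, and that $\sum_lA^0(X^l)$ is a function of $\Sigma$ for $A^0\in\mathcal L$. As in Lemma 4, $\mathcal L$ has rank at most $d+1$.

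Choose $A^0\in\mathcal L$ of maximal rank $n$, and choose $\Xi^1,\dots,\Xi^n$ as in Lemma 5 among the coordinates of the $Z_t-Z_s$. If $\zeta$ has $N$ values, then $\Xi$ has at most $N^{2n}$ values. So the measures $\langle e^{A^0+\lambda\cdot\Xi}\rangle_t$ span a space of dimension at most $N^{2n}$. By Lemma 5 and analytic continuation, this space contains $\langle e^A\rangle_t$ for every $A\in\mathcal L$. The variables $1_{Z_t=z}\,e^A$ span an $L^1$-dense subspace of the bounded functions of $(Z_s)_{0<s\le t}$. Therefore $\dim\mathcal W_t\le N^{2d+3}$ for all $t$. ∎

## V. Finite-dimensional filters on closed manifolds

Let $M$ be a closed manifold with smooth vector fields $U_0,\dots,U_l$, and consider the signal
$$dX_t=U_0(X_t)\,dt+\sum_{\alpha=1}^lU_\alpha(X_t)\circ d\widetilde W^\alpha_t,\tag{14}$$
where $\widetilde W$ is a Brownian motion independent of $W$ and $X_0$. Hörmander's condition requires that the Lie algebra generated by the fields $\operatorname{ad}_{U_0}^iU_\alpha$, with $i\ge0$ and $\alpha\ge1$, span every tangent space. It implies that $X$ has a transition density that is smooth on $(0,\infty)\times M\times M$ [18].

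**Corollary 9.** *Let (14) satisfy Hörmander's condition, let $h$ be smooth, and let the prior be arbitrary. Then the filter is finite-dimensional if and only if $h(X_t)=h(X_0)$ a.s. for all $t$. If $M$ is connected and the diffusion is non-degenerate, this holds only for constant $h$.*

*Proof.* If $H$ is constant in time, then $\rho_t=e^{(Y_t-Y_0)\cdot h}\langle1\rangle_t$, which is finite-dimensional.

Conversely, the signal is regular by Lemma 3, so the Main Theorem applies. Let $t\in(t_0,t_1)$, and fix a component $h^a$. Choose distinct times $s_0,\dots,s_k\in[t,t+\varepsilon]$ and a nontrivial linear relation, with coefficients $c_i$, among the $a$th rows of the matrices $C(s_i)$. If $F$ does not jump in $[t,t+\varepsilon]$, then $\sum_ic_ih^a(X_{s_i})=0$.

The vector $(X_{s_i})_i$ has a density, and the regular part of a level set has measure zero. So on this event $dh^a(X_{s_i})=0$ a.s. whenever $c_i\ne0$. Letting $\varepsilon\to0$ gives $dh(X_t)=0$ a.s. Such times $t$ are dense, so $dh$ vanishes along almost every path. By the chain rule, $H$ is constant in time. In the connected non-degenerate case the transition density is positive, so $dh\equiv0$. ∎

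Once jumps are allowed, the cascade does occur on a closed manifold. The construction starts from an affine process whose jump component drives a drift component, a type described in [14].

**Proposition 10.** *There are a Feller process on the circle, with an invariant probability measure equivalent to arc length, and a prior $\pi_0$ equivalent to it, such that the filter for $h(\vartheta)=\cos\vartheta$ is*
$$\pi_t(d\vartheta)\propto\exp\big(\theta_t\cos\vartheta+\eta_t\operatorname{sgn}\sin\vartheta\big)\,\pi_0(d\vartheta),$$
$$d\theta_t=-\theta_t\,dt+dY_t,\qquad\dot\eta_t=\theta_t-\sinh2\eta_t,\qquad\theta_0=\eta_0=0.$$

*Proof.* On $[-1,1]\times\{\pm1\}$, let $\hat X=(x,z)$ follow $\dot x=z-x$, with $z$ changing sign at rate $1$. Write $\hat{\mathbb E}$ for its expectation, and put
$$S_t\psi=\hat{\mathbb E}\big[\psi(\hat X_t)\,e^{\frac12\int_0^tx_s^2ds}\big].$$
Since $\partial x_s/\partial x_0=e^{-s}$, this semigroup preserves the cone of functions $\psi\ge0$ with $\psi(x,z)\le e^{|x-x'|}\psi(x',z)$. The section $\psi(0,1)+\psi(0,-1)=1$ of this cone is compact and convex. By Schauder's theorem, each $S_{2^{-i}}$ has an eigenfunction in it. The sets of such eigenfunctions are compact and nested. Hence there is a positive Lipschitz $g$ with $S_tg=e^{\omega t}g$ for all $t$.

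The Doob transform of $\hat X$ by $g$ has the same flow, and its switching rates are $r_z(x)=g(x,-z)/g(x,z)$. Define a probability density by
$$\mu_z(x)=\frac{\phi(x)}{1-zx},\qquad\frac{\phi'}{\phi}=\frac{r_-}{1+x}-\frac{r_+}{1-x}.$$
It is integrable because $\phi$ vanishes like a positive power at $\pm1$. It satisfies $((z-x)\mu_z)'=r_{-z}\mu_{-z}-r_z\mu_z$.

Let $X$ have the flow $\dot x=x-z$ and the switching rates
$$\kappa_z=\frac{r_{-z}\mu_{-z}}{\mu_z}=r_{-z}(x)\,\frac{1-zx}{1+zx}.$$
Compare the densities of paths with a given number of switches, using the last two identities. The comparison shows that $X$ started from $\mu$ is the time reversal of the Doob transform started from $\mu$. In particular, $\mu$ is invariant.

Identify $(x,z)$ with the angle $\vartheta$ by $x=\cos\vartheta$ and $z=\operatorname{sgn}\sin\vartheta$, and make the two poles $x=\pm1$ absorbing. Near a pole, the switching rate is non-integrable on the approach and bounded on the retreat. So a path started elsewhere never reaches a pole and does not explode. The coefficients are continuous away from the poles, and $1\mp x_t\le e^t(1\mp x_0)$. Hence $X$ is Feller on the circle.

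Take $\pi_0\propto g^{-1}\mu$. Under time reversal, this prior and the weight $w_t$ cancel the Doob transform:
$$\langle\xi\rangle_t(dy)=e^{-\omega t}\,\hat{\mathbb E}_y[\xi]\,\pi_0(dy),$$
where $\xi$ is evaluated on the reversed path. Also $\int_0^tx_s\,dY_s=\theta_tx_t+\int_0^t\theta_sz_s\,ds$. Therefore $\rho_t=e^{-\omega t}e^{\theta_tx}p_z(t)\,\pi_0$, where the Feynman–Kac formula for the two-state chain gives
$$\dot p_z=p_{-z}-p_z+z\theta_tp_z,\qquad p_z(0)=1.$$
The function $\eta=\frac12\log(p_+/p_-)$ satisfies the stated equation. ∎

## VI. Conclusion

For a regular signal with a bounded observation function, every finite-dimensional filter has the same form near an open dense set of times: linear functionals of the observations drive a finite linear recursion. For homogeneous signals whose laws are equivalent to an invariant probability measure, this form is global and characterizes finite-dimensionality. On closed manifolds it leaves Hörmander diffusions with smooth observation functions no nontrivial exact filter, while a process with jumps can have one. The results concern the full conditional law with independent observation noise. Unbounded observation functions, correlated noise and filters for a single conditional statistic are not covered.
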